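# A Short Proof of the Exponential Lower Bound for Fictitious Play in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Panageas, Patris, Skoulakis and Cevher constructed an $n\times n$ identical payoff game in which fictitious play needs super-exponential time to reach an approximate Nash equilibrium, however ties are broken. We give a short, self-contained proof of their theorem for the same game. Their analysis of all approximate equilibria is replaced by one observation: an abandoned action falls at least one unit further behind the best response in every round. The argument also strengthens the bound. For every $\epsilon\le 1/(8n)$, reaching an $\epsilon$-Nash equilibrium takes at least $(2n-2)!/(4\epsilon)$ rounds, which is tight for this game up to a constant factor.

## 1 Introduction

Fictitious play, due to Brown [5], is the dynamic in which each player repeatedly best responds to the empirical distribution of the opponent's past actions. The empirical strategies approach the set of Nash equilibria (NE) in two-player zero-sum games [10] and in potential games [8]. Panageas, Patris, Skoulakis and Cevher [9] showed that in potential games this can be extremely slow. In their identical payoff game with $n$ actions per player, reaching an $\epsilon$-NE takes
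$$\Omega\Big(4^n\big((n/2-2)!\big)^4+\frac1{n\sqrt\epsilon}\Big)\tag{1}$$
rounds under every tie-breaking rule.

Their proof consists of two inductions, each with four cases. One follows the play around a spiral in the payoff matrix. The other, several pages long, shows that every approximate equilibrium is concentrated at the center of the spiral. This suggests a question.

> *Q: Can the lower bound be read off the trajectory alone, without determining the approximate equilibria of the game?*

**Our contributions.** It can. The proof needs one recurrence for the times between switches and one inequality for the gain from deviating.

**Theorem 1.1** (Main result, stated formally as Theorem 3.1). *In the game of [9], started as in [9], fictitious play needs at least $(2n-2)!/(4\epsilon)$ rounds to reach an $\epsilon$-NE, for every $\epsilon\le 1/(8n)$ and every tie-breaking rule. The bound (1) follows, both from that start and in expectation from a uniformly random start.*

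**Remark 1.2.** The statement in [9] leaves the range of $\epsilon$ implicit, and its proof covers $\epsilon\le(56n^3)^{-2}$. Our range contains that one. It is also the largest possible up to a constant factor, since (1) is false at $\epsilon=10/n$ (Appendix A).

**Related Work.** The game is taken from [9]. So is the reason it is slow: the next action gains only one unit per round on the current one. Variants of the game give lower bounds for regret matching [3] and for follow the regularized leader [2], and both papers index the phases of play by their payoff, as we do.

The closest later argument is that of Anagnostides, Panageas, Patris and Sandholm [2, Section 5]. They view the spiral as a path without shortcuts. In a many-player analogue, they show that fictitious play spends at least $(k-1)!$ rounds on the $k$-th profile, and they note that every pure profile before the last admits a deviation that gains $1$. That observation does not carry over to the *empirical* profile, which is the subject of (1). In the present game the empirical profile is an $O(1/n)$-NE long before the last phase. Lemma 3.5 below handles it directly and is, to our knowledge, new. The deficits in that lemma are the cumulative utility gaps of [2, Section 4], where they serve to bound the probability of playing an action. Our way of excluding unwanted switches is the improvement principle of Monderer and Sela [7].

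Earlier, Brandt, Fischer and Harrenstein [4] showed that exponentially many rounds, in the size of the game's representation, may pass before an equilibrium action is played. For lower bounds in zero-sum games see [6, 11, 1].

**Technical overview.** We number the actions of both players along the spiral, so that rows and columns need no separate treatment. Play then passes through phases with payoffs $1,2,\dots,2n-1$, and phase $k$ ends at a time $T_k$ of order $k!$. At a later time $T$, one player has spent $T_k$ rounds on actions that now trail the best response by at least $T-T_k$. This player gains at least $p(1-p)$ by deviating, where $p=T_k/T$. Consecutive $T_k$ differ by a factor less than $2n$, so these gains can all be small only when $T$ is far beyond the last switch.

## 2 Preliminaries

### 2.1 Notation and Definitions

In the *identical payoff game* with matrix $A\in\mathbb R^{n\times n}$, one player picks a row $i$, the other picks a column $j$, and both receive $A_{ij}$. Mixed strategies $x,y$ give both players $x^\top Ay$, and this function is a potential for the game.

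**Definition 2.1** ($\epsilon$-Nash Equilibrium). A mixed profile $(x,y)$ is an *$\epsilon$-NE* if neither player can gain more than $\epsilon$ by deviating alone.

### 2.2 Fictitious Play

Fix a sequence of pure profiles, played in rounds $1,2,\dots$. For an action $a$ of either player, define:

- the *count* $N_a(t)$, the number of rounds among the first $t$ in which $a$ is played;
- the *cumulative utility* $U_a(t)$, the total that $a$ would have earned against the opponent's first $t$ actions;
- the *deficit* $D_a(t)=\max_b U_b(t)-U_a(t)\ge0$, where $b$ ranges over the same player's actions.

An action with deficit $0$ is a *leader*. At time $0$ every action is a leader.

**Definition 2.2** (Fictitious Play). The sequence is a *fictitious play sequence* if in every round $t$ each player plays an action that is a leader at time $t-1$. The *empirical profile* at time $T$ gives each action $a$ probability $N_a(T)/T$.

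The choice among leaders is unrestricted, so a statement about all fictitious play sequences covers all tie-breaking rules.

Action $a$ earns $U_a(T)/T$ against the opponent's empirical strategy. Hence a player's best deviation from the empirical profile gains exactly
$$\frac1{T^2}\sum_a N_a(T)\,D_a(T),\tag{2}$$
where the sum is over that player's actions.

## 3 Main Result

Section 3.1 recalls the matrix $A$ of [9] and rewrites it as a path. Section 3.2 proves the following theorem from a description of the trajectory, and Section 3.3 proves that description.

**Theorem 3.1.** *Let $n\ge4$ be even and $0<\epsilon\le1/(8n)$. Consider any fictitious play sequence for $A$ that starts at row $n$ and column $1$. If the empirical profile at time $T$ is an $\epsilon$-NE, then*
$$T\;\ge\;\frac{(2n-2)!}{4\epsilon}\;\ge\;\frac{n^2}{64}\Big(4^n\big((n/2-2)!\big)^4+\frac1{n\sqrt\epsilon}\Big).\tag{3}$$
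*If the first profile is instead uniformly random, the expected time to reach an $\epsilon$-NE is at least $1/n^2$ times either bound.*

### 3.1 The Payoff Matrix $A$ as a Path

**Definition 3.2** (The spiral of [9], with its recursion unrolled). For $0\le\ell<n/2$, the matrix $A$ has the entries $4\ell+1,\ 4\ell+2,\ 4\ell+3,\ 4\ell+4$ at the respective positions
$$(n-\ell,\ \ell+1),\quad(\ell+1,\ \ell+1),\quad(\ell+1,\ n-\ell),\quad(n-\ell-1,\ n-\ell).$$
The fourth entry is omitted for $\ell=n/2-1$. All other entries are $0$.

Give row $n-\ell$, column $\ell+1$, row $\ell+1$ and column $n-\ell$ the names $4\ell$, $4\ell+1$, $4\ell+2$ and $4\ell+3$, respectively. For $n=4$, the matrix with its new names is
$$\begin{array}{c|cccc} &\mathbf 1&\mathbf 5&\mathbf 7&\mathbf 3\\\hline \mathbf 2&2&0&0&3\\ \mathbf 6&0&6&7&0\\ \mathbf 4&0&5&0&4\\ \mathbf 0&1&0&0&0\end{array}$$
In general, the entry $k\ge1$ lies where the lines named $k-1$ and $k$ cross. Writing $m=2n-1$, we obtain the only description of the game that we need.

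**Observation 3.3.** *The actions are $0,1,\dots,m$. The row player owns the even ones and the column player owns the odd ones. The profile $\{k-1,k\}$ pays $k$ for $1\le k\le m$, and every other profile pays $0$. Row $n$ and column $1$ form the profile $\{0,1\}$.*

### 3.2 Lower Bound for Fictitious Play on the Path

Fix a fictitious play sequence that starts at $\{0,1\}$.

**Lemma 3.4** (Phases). *The sequence consists of consecutive phases $1,\dots,m$, and the profile throughout phase $k$ is $\{k-1,k\}$. Phase $m$ never ends. With $d_0=0$, the lengths of the other phases satisfy $d_1=1$ and*
$$d_k-(k-1)(d_{k-1}+d_{k-2})\in\{0,1\}\qquad(2\le k<m).$$

Let $T_k=d_1+\dots+d_k$ be the last round of phase $k$, and let $T_0=0$. For $1\le k<m$,
$$k!/2\;\le\;d_k\;\le\;T_k\;\le\;kT_{k-1}+1.\tag{4}$$
The first inequality follows by induction from $d_1,d_2\ge1$ and the identity $k!=(k-1)\big((k-1)!+(k-2)!\big)$. The last follows from $d_k\le(k-1)T_{k-1}+1$.

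The next lemma takes the place of the equilibrium analysis in [9].

**Lemma 3.5** (Abandoned Actions). *Let $1\le k<m$ and $T\ge T_k$. If the empirical profile at time $T$ is an $\epsilon$-NE, then*
$$\epsilon\;\ge\;\frac{T_k}{T}\Big(1-\frac{T_k}{T}\Big).$$

*Proof.* Consider the owner of action $k-1$. In the first $T_k$ rounds this player uses only actions $a\le k-1$, and these never earn more than $k$ in a round. In every later round the player uses a leader and earns at least $k+1$, so the player's largest cumulative utility rises by at least $k+1$. Hence each such $a$ has $D_a(T)\ge T-T_k$. These actions account for $T_k$ plays, so (2) is at least $T_k(T-T_k)/T^2$. ∎

*Proof of Theorem 3.1.* At time $1$ the row player can gain $1>\epsilon$, so $T\ge2=2T_1$. Let $k$ be the largest index below $m$ with $2T_k\le T$. Lemma 3.5 gives
$$\epsilon\ge\frac{T_k}{2T}.$$
If $k<m-1$, then maximality and (4) give $T<2T_{k+1}\le2(k+2)T_k<4nT_k$. This forces $\epsilon>1/(8n)$, a contradiction. So $k=m-1=2n-2$, and
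$$T\ge\frac{T_{2n-2}}{2\epsilon}\ge\frac{(2n-2)!}{4\epsilon}.$$

The second inequality in (3) is arithmetic. Put $h=n/2-2$ and $B=4^n(h!)^4$. Grouping the factors after the sixth in fours,
$$(2n-2)!=(4h+6)!\;\ge\;4^4\prod_{\ell=1}^h(4\ell)^4=4^{n-4}B\;\ge\;\frac{n^2B}{16}.$$
Since $B\ge2$ and $1/\epsilon\ge2$, we also have $B/\epsilon\ge B+1/\epsilon\ge B+1/(n\sqrt\epsilon)$. This proves (3).

Finally, a uniformly random first profile equals $\{0,1\}$ with probability $1/n^2$, which gives the bound on the expectation. ∎

### 3.3 Phase Lengths and Proof of Lemma 3.4

*Proof.* After round $1$ the only leaders are $2$ and $1$. So $d_1=1$, and phase $2$ begins in round $2$.

Suppose that phases $1,\dots,k-1$ are over and phase $k\ge2$ has begun. A round at $\{k-1,k\}$ adds
$$k-1,\ \ k,\ \ k,\ \ k+1\qquad\text{to}\qquad U_{k-2},\ \ U_{k-1},\ \ U_k,\ \ U_{k+1},$$
respectively, and changes no other cumulative utility. (Omit the last term if $k=m$.) Actions $k-1$ and $k$ were leaders before the round, and every other action except $k+1$ gains strictly less than they do. So only $k-1$, $k$ and $k+1$ can be leaders after it, and the next profile is $\{k-1,k\}$ or $\{k,k+1\}$. If $k=m$, only the first is possible.

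Let $k<m$. After $s$ rounds of phase $k$, action $k-2$ has been played $d_{k-1}+d_{k-2}$ times, action $k$ has been played $s$ times, and no higher action has been played. Therefore
$$U_{k-1}=(k-1)(d_{k-1}+d_{k-2})+ks,\qquad U_{k+1}=(k+1)s.$$
The switch from $k-1$ to $k+1$ is thus impossible while $s<(k-1)(d_{k-1}+d_{k-2})$, optional at equality, and forced one round later. ∎

## 4 Comparison with the Published Experiment

The simulation in [9, Figure 4a] has $n=4$ and reports switches in rounds $2,4,11,38,174,990$. Thus $d_1=1$, and the remaining phase lengths agree with Lemma 3.4:

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| observed $d_k$ | 2 | 7 | 27 | 136 | 816 |
| $(k-1)(d_{k-1}+d_{k-2})$ | 1 | 6 | 27 | 136 | 815 |

## 5 Conclusion

The lower bound of [9] follows from two facts about the trajectory: the phase lengths obey the factorial recurrence up to one round, and abandoned actions keep falling behind. The description of all approximate equilibria in [9, Lemma 3.6] is of independent interest, but the theorem does not need it, and we neither use nor reprove it. Avoiding it also yields the right dependence on both $n$ and $\epsilon$ for this game.

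## A Tightness of Theorem 3.1

This appendix is not used in the proof of the theorem. The sequence again starts at $\{0,1\}$.

**Proposition A.1.** *If round $T+1$ lies in phase $k\ge6$, then the empirical profile at time $T$ is a $\big(5(k-1)!/T\big)$-NE.*

*Proof.* Actions $k-1$ and $k$ are leaders at time $T$, and neither earns more than $k$ against any action played so far. So no deviation earns more than $k$.

Now draw both actions independently from the empirical profile. The owner of $k-1$ draws $k-1$ except with probability $T_{k-2}/T$. The other player draws $k-2$ with probability at most $T_{k-1}/T$, a lower action with probability $T_{k-3}/T$, and $k$ otherwise. The expected payoff is therefore at least
$$k-\frac{T_{k-1}+kT_{k-2}+kT_{k-3}}{T}.$$
By (4), $T_j/j!\le\sum_{i=1}^j1/i!<2$ for $1\le j<m$. So the numerator is at most $2(k-1)!\,\big(1+\frac k{k-2}\big)\le5(k-1)!$. ∎

**The bound is tight.** Take $k=m$. For $\epsilon\le1$, every $T\ge5(2n-2)!/\epsilon$ exceeds $T_{m-1}$, so the empirical profile at time $T$ is an $\epsilon$-NE. This matches the first bound in (3) within a factor of $20$.

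**The range of $\epsilon$ is tight.** Take $k=n\ge6$ and $T=T_n-1$, so that $n!/2\le T<2\,n!$. The empirical profile at time $T$ is then a $(10/n)$-NE. Since $\log n!\sim n\log n$, while the logarithm of $4^n((n/2-2)!)^4$ is asymptotic to $2n\log n$, the bound (1) fails at $\epsilon=10/n$.
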